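# The Locality of Hamiltonian Cycles and Short Virtual Rings in Sparse Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network can agree on a Hamiltonian cycle once every node has learned the whole graph. We ask whether a random network can do so earlier. Consider the LOCAL model on $G(n,p)$ with $\log^3 n\le np\le n^{o(1)}$, where the diameter is asymptotic to $D=\log n/\log(np)$. If the failure probability must be at most $1/n$, then $(1+o(1))D$ rounds are necessary and sufficient for a Hamiltonian cycle. Under the same conditions, $(1/2+o(1))D$ rounds are necessary and sufficient for a virtual ring, a closed walk through all nodes, of length at most $1.7n$. For constant success probability we prove the weaker lower bound $(2/3-o(1))D$ for Hamiltonian cycles, which still separates the two problems.

## 1 Introduction

Distributed algorithms for Hamiltonian cycles are motivated by virtual rings. A virtual ring is a closed walk that visits every node at least once, and a Hamiltonian cycle is a virtual ring of the least possible length. Turau [20] showed how to compute such a cycle in $G(n,p)$ in $O(\log n)$ rounds for $p\ge(\log n)^{3/2}/\sqrt n$. His algorithm relies on a coordinator $v_0$ that exchanges messages with all nodes. He also points out that Hamiltonicity is non-local, and that unbounded messages allow a solution in diameter time by collecting the graph.

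On a random graph, however, this non-locality is not evident. The cycle almost surely exists, so nothing has to be decided, and the nodes need not verify their output. This suggests the following question. *Can a random network organize itself into a single ring before its nodes have heard from each other, and does it matter whether nodes may be visited twice?*

We study the question where the diameter grows with $n$. Logarithms are natural, and throughout
$$d=np,\qquad \log^3 n\le d\le n^{o(1)},\qquad D=\frac{\log n}{\log d}. \tag{1}$$
With probability $1-o(1/n)$ the graph is Hamiltonian and has diameter $(1+o(1))D$ (Lemma 9). In the LOCAL model, which does not restrict message sizes, that many rounds therefore suffice. The first theorem shows that even the leading constant is optimal when the failure probability is small.

**Theorem 1.** *Assume (1) and fix $\varepsilon>0$. Consider a randomized LOCAL algorithm that runs for $r$ rounds on $G(n,p)$.*

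*(a) If $r\le(1-\varepsilon)D$ and $n$ is large, it fails to output a Hamiltonian cycle with probability greater than $n^{-3/4}$.*

*(b) If $r\le(2/3-\varepsilon)D$, it fails with probability $1-o(1)$.*

*Both statements remain true if any spanning 2-regular subgraph is accepted as output.*

One might expect the difficulty to lie in forming one ring rather than several. The second theorem shows that this takes only half the time.

**Theorem 2.** *Assume (1) and fix $\varepsilon>0$.*

*(a) The LOCAL algorithm $\mathcal A_{\rm VR}$ runs for at most $(1/2+\varepsilon)D$ rounds. With probability $1-o(1/n)$ it outputs a virtual ring of $G(n,p)$ of length at most $(1+\log 2+\varepsilon)n$.*

*(b) A LOCAL algorithm with at most $(1/2-\varepsilon)D$ rounds outputs a virtual ring of length at most $(2-\varepsilon)n$ with probability $o(1)$.*

Note that $1+\log2<1.7$. When $\mathcal A_{\rm VR}$ stops, each node has heard from at most $n^{1/2+\varepsilon+o(1)}$ others.

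### 1.1 Related Work

Distributed algorithms for Hamiltonian cycles in $G(n,p)$ are due to Levy et al. [14], Chatterjee et al. [4], Turau [20], and Ghaffari and Li [7]. The last of these takes $2^{O(\sqrt{\log n})}$ CONGEST rounds at average degree $C\log n$. Rybicki et al. [17] show that $(1+o(1))D+4$ rounds with unbounded messages almost surely suffice for every problem on $G(n,p)$, even in anonymous networks.

Bachrach et al. [2] prove a near-quadratic CONGEST lower bound for Hamiltonian cycles in worst-case graphs. We know of no earlier lower bound for constructing one in a random graph. The usual LOCAL lower bounds, such as [13, 15], work at radii where neighborhoods are trees. In $G(n,p)$ this stops at radius about $D/2$, and the main task in Theorem 1 is to pass that point.

Virtual rings are classically obtained by traversing a spanning tree [8, 19]. Using cycles to shorten such a tour is a standard idea for graphic TSP, see e.g. [21]. Peng and Wang [16] give local access to spanning trees of expanders with about $\sqrt n$ probes, in a model where probes are not confined to a neighborhood. We know of no earlier distributed construction of a virtual ring in $G(n,p)$ in less than diameter time.

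The proof of Theorem 1 uses a truncated Fourier expansion as a dual solution, in the spirit of pseudo-calibration [3]. It reveals a supergraph to the nodes, as in the supported model [18]. Lemma 7 is a relative of an inequality of Ahn et al. [1], by which a metric graph with at most two leaves and cyclomatic number $c$ has length at most $c+1$ times its diameter. We need distances measured in a surrounding graph and give a different proof.

## 2 Computational Model and Assumptions

The network is $G\sim G(n,p)$ on $V=\{1,\dots,n\}$, with $v_0=1$. Nodes know $n$, $p$, their own identifier and those of their neighbors. They communicate in synchronous rounds, with no bound on message size or memory. After $r$ rounds, the output of a node depends only on the random bits and on the edges with an endpoint within distance $r$ of it. The algorithm uses private random bits. The lower bounds also allow shared ones, and they apply in particular to CONGEST.

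For a Hamiltonian cycle, every node outputs its two cycle edges. For a virtual ring, every node outputs a nonempty set of named *visits*, and for each visit a successor visit at a neighbor. The successors must form one directed cycle through all visits. The *length* of the ring is the number of visits.

An edge set is identified with the graph it spans. We write $e(F)$ for the number of edges of a graph $F$ and put $\operatorname{ex}(F)=e(F)-|V(F)|$. A connected graph has cyclomatic number $c(F)=\operatorname{ex}(F)+1$. A *leaf* is a node of degree one.

By (1), $D\to\infty$ and $D\le\log n/(3\log\log n)$. We often use the consequence
$$(\log\log n)^{O(D)}=n^{o(1)}.$$
We assume that $\varepsilon$ is small and $n$ is large.

## 3 Informal Description

Algorithm $\mathcal A_{\rm VR}$ samples about $\sqrt n$ classes of nodes and arranges the classes cyclically. Every class member points to a nearby member of the next class. These pointers form cycles, but each cycle passes through all classes and is therefore long. It is so long that it comes within distance about $D/2$ of $v_0$, where it is redirected to $v_0$. The result is a tree, although no node can confirm this. The remaining nodes join the tree individually or on short cycles, and a tour of this structure is the ring.

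For Theorem 1, suppose first that the graph is bipartite with sides of different sizes. Give the nodes weights $\pm1$ according to their side. The weights cancel on every edge but have nonzero sum, so there is no spanning 2-regular subgraph.

A random graph has no such weights. We construct random weights of mean $1$ that cancel on each present edge *in expectation, given what its endpoints can see*. This forces errors, and the smaller the weights are, the more errors are forced. A bound on the length of subgraphs of small diameter keeps the weights small enough up to radius $(1-\varepsilon)D$.

## 4 Formal Description of Algorithm $\mathcal A_{\rm VR}$

Put $\gamma=\varepsilon/4$ and
$$h=\lceil(\tfrac12+3\gamma)D\rceil,\quad h'=\lceil3\gamma D\rceil,\quad \ell=\lceil(1+\gamma)D\rceil,\quad L=\lceil\sqrt n\rceil,\quad \theta=n^{-1/2-2\gamma}.$$
Let $\mu$ be the expected number of $\ell$-cycles through a given node. Let $G'=G-v_0$, with distance function $\operatorname{dist}'$.

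The algorithm builds a graph of *virtual nodes*, each hosted by a node of $G$. Adjacent virtual nodes have equal or adjacent hosts. If an object required below does not exist, the algorithm fails.

### 4.1 Pre-processing

Every node other than $v_0$ joins each class $S_j$, $j\in\mathbb Z_L$, with probability $\theta$, and becomes a *hub* with probability $1/\log n$. Every possible $\ell$-cycle on $V$ is marked with probability $(\log2)/\mu$ by its smallest node. All choices are independent. A marked cycle that is present in $G$ is *selected*.

### 4.2 The Backbone

Each node $u$ within distance $h$ of $v_0$ in $G$ hosts a virtual node $(u,*)$. These form a BFS tree with root $(v_0,*)$.

A node $u\ne v_0$ hosts $(u,j)$ if
$$\operatorname{dist}'(u,S_{j-1})+\operatorname{dist}'(u,S_j)\le h. \tag{2}$$
The *provisional parent* of $(u,j)$ is defined as follows.

1. If $u\notin S_j$, it is $(u',j)$, where $u'$ is the smallest neighbor of $u$ in $G'$ that is closer to $S_j$.
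2. If $u\in S_j$, it is $(u,j+1)$.

The parent equals the provisional parent, with one exception: if $u\in S_j$ and $(u,*)$ exists, then the parent of $(u,j)$ is $(u,*)$.

### 4.3 Attaching All Nodes

1. Every hub chooses a shortest path in $G'$, of length at most $h'$, to a member $s$ of some class $S_j$. It creates a private virtual copy of this path, with parents directed toward $s$. The last virtual node gets the parent $(s,j+1)$. The first one *represents* the hub.
2. Every selected cycle gets a private virtual copy, oriented by a fixed rule. The copy of its smallest node takes the representative of a neighboring hub as parent.
3. Every node on no selected cycle creates one virtual node, whose parent is the representative of a neighboring hub.

### 4.4 The Ring

Each parent edge at a virtual node is a *port* of that node. If the virtual node lies on the copy of a selected cycle, the cycle is one more port, entered by the incoming edge and left by the outgoing edge. Every virtual node orders its ports cyclically. The ring enters through one port and leaves through the next. Steps within a host are skipped, and a visit is named after the directed virtual edge by which it enters the host.

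The constructions run in parallel. Condition (2) can be evaluated after $h$ rounds. A hub chooses and announces its path in $2h'\le h$ rounds. Every node of an $\ell$-cycle knows the cycle and its mark after $\lfloor\ell/2\rfloor\le h$ rounds. A constant number of further rounds determines all parents and ports. The total is $h+O(1)\le(1/2+\varepsilon)D$.

## 5 Analysis of Algorithm $\mathcal A_{\rm VR}$

By Lemma 9, balls of radius $h$ and $h'$ in $G'$ have at least $n^{1/2+3\gamma-o(1)}$ and $n^{3\gamma-o(1)}$ nodes, respectively. Chernoff and union bounds then give the following with probability $1-o(1/n)$.

* Every ball of radius $h$ in $G'$ meets every class, and every ball of radius $h'$ meets some class.
* Every class has at most $2\theta n$ members, and no node is in more than $\log n$ classes.
* There are at most $2n/\log n$ hubs, and every node has a hub as a neighbor.

In particular, all required parents exist. In rule 1 of Section 4.2 the node $u'$ again satisfies (2). In rule 2 we have $\operatorname{dist}'(u,S_{j+1})\le h$.

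**Lemma 1.** *With probability $1-o(1/n)$ the backbone is a tree.*

*Proof.* Expose $G'$ and the classes, but not the edges at $v_0$. Assume the expansion property of Lemma 9 for $G'$ and the first two items above. The provisional parents are now fixed.

Rule 1 decreases the distance to $S_j$. Hence every directed cycle of provisional parents contains, for every $j$, a virtual node $(u,j)$ with $u\in S_j$. These cycles are disjoint, so there are at most $n$ of them.

Fix one, and let $X$ be the set of such hosts $u$. Then $|X|\ge L/\log n$, so $(d/10)^{h-1}|X|\ge n$. By expansion, at least $n/10$ nodes are within distance $h-1$ of $X$ in $G'$. The probability that $v_0$ is adjacent to none of them is at most $e^{-d/10}$.

Thus, with probability at least $1-ne^{-d/10}$, every cycle has a pointer that is redirected into the BFS tree. No pointer leaves that tree, so all parent chains end at the root. ∎

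**Lemma 2.** *With probability $1-o(1/n)$ the backbone and the hub paths contain $o(n)$ virtual nodes.*

*Proof.* Fix $G$ with maximum degree at most $2d$. Balls of radius $a$ have at most $(3d)^a$ nodes. The BFS tree contributes at most $(3d)^h=o(n)$ virtual nodes, and the hub paths at most $2(h'+1)n/\log n=o(n)$.

Let $Z_j$ be the number of nodes satisfying (2). Since $S_{j-1}$ and $S_j$ are independent,
$$\sum_j\mathbb E Z_j\le Ln\sum_{a=0}^h\theta(3d)^a\cdot\theta(3d)^{h-a}=n^{1-\gamma+o(1)}.$$
A node counted by $Z_j$ is within distance $h/2$ of $S_{j-1}\cup S_j$. If all classes have size at most $2\theta n$, then $Z_j\le4\theta n(3d)^{h/2}\le n^{3/4}$.

Each class affects two of the variables $\min(Z_j,n^{3/4})$. By Lemma 11, their sum exceeds $2n^{1-\gamma/2}$ with probability $\exp(-n^{\Omega(1)})$. ∎

**Lemma 3.** *With probability $1-o(1/n)$, the selected cycles have total length at most $(1+\gamma+o(1))n\log2$, and at most $(2^{\gamma-1}+o(1))n$ nodes lie on none of them.*

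*Proof.* Fix $G$ with the properties in Lemma 8. The number of selected cycles is binomial with mean at most $(1+\gamma)(n/\ell)\log2$. The Chernoff bound gives the first claim.

A node lies on no selected cycle with probability at most $(1-(\log 2)/\mu)^{(1-\gamma)\mu}\le2^{\gamma-1}$. Each mark affects at most $\ell$ nodes, so Lemma 11 gives the second claim. ∎

## 6 Analysis of Arbitrary Algorithms

Fix $0<\beta<1$ and put
$$r=\lfloor\beta D\rfloor,\qquad \rho=r+2,\qquad \tau=r+3,\qquad q=\log\log n.$$
Generate $G$ in two steps. First draw $H\sim G(n,2p)$, and then keep each edge of $H$ with probability $1/2$. For $f\in E(H)$ let $\chi_f=1$ if $f$ is kept and $\chi_f=-1$ otherwise. Put $\chi_F=\prod_{f\in F}\chi_f$.

From now on, distances refer to $H$ unless another graph is named. Fix $H$ and the random bits of an $r$-round algorithm. The output of a node $w$ is then a function of those $\chi_f$ for which $f$ has an endpoint within distance $r$ of $w$.

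Call $F\subseteq E(H)$ *compact* if any two of its nodes have distance at most $\rho$. A *pattern* is a nonempty, connected, compact set with at most two leaves. A pattern is *plain* if it is a path with at most $\rho$ edges.

### 6.1 The Weights

For $S\subseteq E(H)$ and $v,w\in V$, define $\sigma_{vw}(S)=(-1)^{\operatorname{dist}_S(v,w)}$ if the component of $v$ in $(V,S)$ is bipartite and contains $w$. Otherwise let $\sigma_{vw}(S)=0$. Then
$$\sigma_{va}(S)+\sigma_{vb}(S)=0\qquad\text{whenever }ab\in S. \tag{3}$$
Define
$$\lambda_w(F)=\sum_{v\in V}\sum_{S\subseteq F}(-1)^{|F\setminus S|}\sigma_{vw}(S),\qquad y_w=\sum_{F\text{ compact}}\lambda_w(F)\chi_F.$$
In this subsection expectations are over $\chi$. We have $\mathbb E y_w=\lambda_w(\emptyset)=1$.

**Lemma 4.** *If $F\neq\emptyset$ is compact and $\lambda_w(F)\ne0$, then $F$ is a pattern containing $w$, and $|\lambda_w(F)|\le4^{e(F)}$.*

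*Proof.* Fix $v$. The inner sum vanishes if some edge of $F$ never affects $\sigma_{vw}(S)$ for $S\subseteq F$. This applies to an edge outside the component of $v$ in $(V,F)$, and to the edge at a leaf other than $v$ and $w$. The sum also vanishes if $w$ is outside that component.

So a nonzero inner sum requires that $F$ is connected, contains $v$ and $w$, and has no other leaves. There are at most $e(F)+1\le2^{e(F)}$ such $v$, and each contributes at most $2^{e(F)}$ in absolute value. ∎

**Lemma 5.** *Let $g=ab\in E(H)$. Let $x_g$ be a function of $\chi$ that vanishes when $g\notin G$ and depends only on edges with an endpoint within distance $r$ of $\{a,b\}$. Then $\mathbb E[x_g(y_a+y_b)]=0$.*

*Proof.* Put $\nu=\lambda_a+\lambda_b$. The expectation equals $\sum_{F\text{ compact}}\nu(F)\mathbb E[x_g\chi_F]$. For $g\notin F$, equation (3) gives
$$\nu(F)+\nu(F+g)=\sum_v\sum_{S\subseteq F}(-1)^{|F\setminus S|}\big(\sigma_{va}(S+g)+\sigma_{vb}(S+g)\big)=0.$$
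Moreover, $x_g\chi_g=x_g$. Hence the terms of $F$ and $F+g$ cancel whenever $F+g$ is compact.

In each remaining term, $F$ is compact and $F+g$ is not. Then some node of $F$ has distance at least $r+3$ from $a$ or from $b$. Let $f\in F$ be an edge at this node. Both endpoints of $f$ have distance at least $r+1$ from both $a$ and $b$. So $x_g$ does not depend on $\chi_f$, and $\mathbb E[x_g\chi_F]=0$. ∎

### 6.2 The Size of the Weights

Let $\|y\|_q=(\mathbb E_\chi|y|^q)^{1/q}$.

**Lemma 6.** *With probability $1-o(1)$, the graph $H$ has the following properties.*

*(i) All degrees are at most $3d-1$.*

*(ii) There are at most $n^{2\beta+o(1)}$ connected subgraphs $J$ with $c(J)=1$ and $e(J)\le2\tau$.*

*(iii) There are numbers $b_w\ge0$ such that $\|y_w\|_q^2\le n^{\beta+o(1)}+b_w$ for all $w$, and*
$$\sum_w b_w\le N:=n^{o(1)}\big(n^{2\beta}+n^{7\beta/2-1}\big).$$

*Proof.* Property (i) follows from the Chernoff bound.

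Put $\kappa_1=2$, and $\kappa_c=c+3/2$ for $c\ge2$. Let $\mathcal J_c$ be the set of connected $J\subseteq H$ with $c(J)=c$ and $e(J)\le\min(\kappa_c\tau,\log^4n)$. Let
$$X_c=\sum_{J\in\mathcal J_c}(33q)^{e(J)}.$$
A connected graph with $m$ edges and cyclomatic number $c\ge1$ has $k=m-c+1\le m$ nodes. Choosing a spanning tree and $c$ more edges shows that $K_n$ contains at most $\binom nk k^{k-2}k^{2c}\le(3n)^km^{2c}$ such graphs. Each is present in $H$ with probability $(2d/n)^m$. Therefore
$$\mathbb E X_c\le n^{1-c}(\log n)^{8c+4}(198qd)^{\kappa_c\tau}\le n^{1-c+\kappa_c(\beta+o(1))},$$
where the $o(1)$ is uniform in $c$. Since $\beta<1$, these bounds decrease geometrically for $c\ge2$. By Markov's inequality, with probability $1-o(1)$,
$$X_1\le n^{2\beta+o(1)},\qquad\sum_{c\ge2}X_c\le n^{7\beta/2-1+o(1)},\qquad \mathcal J_c=\emptyset\ \text{ for all }c\ge\log n. \tag{4}$$
This proves (ii).

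Next we show that every pattern has fewer than $M=\lceil\log^2n\rceil$ edges. A pattern with at least two edges remains a pattern after deleting a leaf or, if it has none, an edge of a cycle. So it suffices to exclude patterns with exactly $M$ edges. For such a pattern, Lemma 7 (see Appendix) gives a graph $J$ with $M\le e(J)\le6\tau M\le\log^4n$. It belongs to some $\mathcal J_c$ with $c\ge M/\tau-3/2\ge\log n$, contradicting (4).

By Lemma 7, every pattern that is not plain is thus contained in a member of some $\mathcal J_c$. Since $\sum_{F\subseteq J}(32q)^{e(F)}\le(33q)^{e(J)}$, we obtain
$$\sum_{F\text{ a pattern, not plain}}(32q)^{e(F)}\le\sum_cX_c\le N. \tag{5}$$

Hypercontractivity (Lemma 10) and Lemma 4 give
$$\|y_w\|_q^2\le1+\sum_{\text{patterns }F\text{ containing }w}(16q)^{e(F)}.$$
By (i), at most $(\rho+1)^2(3d)^\rho$ plain patterns contain $w$. Together they contribute at most $n^{\beta+o(1)}$. Let $b_w$ be the contribution of the other patterns. As $|V(F)|\le2^{e(F)}$, inequality (5) yields $\sum_wb_w\le N$. ∎

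## 7 Proofs of Theorems 1 and 2

An algorithm may idle, so in the lower bounds we may assume $r=\lfloor\beta D\rfloor$ for the relevant constant $\beta$. We fix its random bits and a graph $H$ as in Lemma 6. All estimates are uniform in these choices.

### 7.1 Proof of Theorem 1

We may assume that each node outputs at most two incident edges of $G$. Let $x_g=1$ if both endpoints output $g$, and $x_g=0$ otherwise. Let $\delta_w=\sum_{g\ni w}x_g\le2$, and call $w$ *faulty* if $\delta_w<2$.

Let $\pi_w$ be the probability that $w$ is faulty, and let $e^{-\Lambda}$ be the probability that no node is faulty. A spanning 2-regular output has no faulty node, so it suffices to bound $\Lambda$ from below.

By Lemma 5,
$$\sum_w\mathbb E[y_w\delta_w]=\sum_{ab\in E(H)}\mathbb E[x_{ab}(y_a+y_b)]=0.$$
Using $\mathbb Ey_w=1$ and Hölder's inequality, we get
$$2n=\sum_w\mathbb E[y_w(2-\delta_w)]\le2\sum_w\|y_w\|_q\,\pi_w^{1-1/q}.$$
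Distinguishing whether $\pi_w\ge n^{-4}$ shows that $\pi_w^{1-1/q}\le n^{4/q}\pi_w+n^{-2}$. Lemma 6(iii) gives $\sum_w\|y_w\|_q\le n^{3/2}+\sqrt{nN}=o(n^2)$, so the terms $n^{-2}$ contribute $o(1)$. Lemma 6(iii) and the Cauchy–Schwarz inequality now yield
$$n^{1-o(1)}\le n^{\beta/2}\sum_w\pi_w+\Big(N\sum_w\pi_w^2\Big)^{1/2}. \tag{6}$$

Each $\chi_f$ affects the faultiness of at most $k=2(3d)^{r+1}=n^{\beta+o(1)}$ nodes. By Lemma 11, $e^{-\Lambda}\le\prod_w(1-\pi_w)^{1/k}$, and hence $\sum_w\pi_w\le k\Lambda$. Also $\pi_w\le1-e^{-\Lambda}\le\Lambda$, so $\sum_w\pi_w^2\le k\Lambda^2$. Substituting in (6) gives
$$n^{1-o(1)}\le\Lambda\big(n^{3\beta/2}+n^{9\beta/4-1/2}\big).$$
With $t=1-3\beta/2$, this says
$$\Lambda\ge n^{\min(t,\,3t/2)-o(1)}.$$

For $\beta=1-\varepsilon$, the constant $\min(t,3t/2)$ exceeds $-3/4$. For $\beta=2/3-\varepsilon$, it is positive. The failure probability is at least $1-e^{-\Lambda}$, and $H$ satisfies Lemma 6 with probability $1-o(1)$. Averaging proves (a) and (b). ∎

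### 7.2 Proof of Theorem 2

(a) Assume the conclusions of Lemmas 1–3. Contracting the copy of every selected cycle turns the virtual graph into a tree. Induction on this tree, removing one leaf at a time, shows that the port rule defines a single closed walk. It traverses each parent edge twice and each copied cycle once. Every node hosts a virtual node, so the output is a virtual ring.

The backbone and the hub paths have $o(n)$ parent edges. The selected cycles have $O(n/\ell)=o(n)$ parent edges, and every node outside them has one more. The length is therefore at most
$$\big((1+\gamma)\log2+2\cdot2^{\gamma-1}+o(1)\big)n\le(1+\log2+\varepsilon)n.$$
The running time was bounded in Section 4.4.

(b) Let $\beta=1/2-\varepsilon$. Call an edge of $G$ *odd* if the outputs of its endpoints contain an odd number of successor pointers along it. Call $G\subseteq H$ *balanced* if every node meets an even number of odd edges.

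Suppose the algorithm succeeds on $G$. Then $G$ is balanced. The ring uses at least $n-1$ distinct edges, so at least $\varepsilon n-2$ edges are used exactly once.

If the ball of radius $\rho$ around a node $a$ contains a cycle, then $a$ lies in a connected subgraph $J$ with $c(J)=1$ and $e(J)\le2\rho+1$. By Lemma 6(i) and (ii), only $o(n)$ edges meet such a node. So $G$ has at least $\varepsilon n/2$ odd edges $g=ab$ for which the ball of radius $\rho$ around $a$ induces a tree in $H$.

Deleting such an edge $g$ changes the set of odd edges by a nonempty subset of this tree. That subset has a leaf, so $G-g$ is not balanced.

Conversely, take an unbalanced graph and a node $w$ that violates the parity condition. Adding an edge can balance the graph only if the edge has an endpoint within distance $r+1$ of $w$. There are at most $(3d)^{r+2}$ such edges.

Double counting the pairs $(G,G-g)$ shows that the algorithm succeeds on at most a fraction $2(3d)^{r+2}/(\varepsilon n)=o(1)$ of the spanning subgraphs of $H$. ∎

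## 8 Conclusion

In the range (1), and with failure probability $1/n$, a Hamiltonian cycle takes asymptotically twice as many LOCAL rounds as a virtual ring of length $1.7n$. The extra time is already forced by the requirement that every degree is exactly two.

Two gaps remain. If the success probability only has to tend to one, as in [20], the optimal constant for Hamiltonian cycles lies between $2/3$ and $1$, and we have not determined it. We also do not know the optimal constant for rings of length $cn$ with $1<c\le1+\log2$.

## References

1. H.-K. Ahn, S. Cabello, O. Cheong, D. Garijo, J. Moon. Diameter and length of metric graphs. arXiv:2608.08716.
2. N. Bachrach, K. Censor-Hillel, M. Dory, Y. Efron, D. Leitersdorf, A. Paz. Hardness of distributed optimization. PODC 2019.
3. B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra, A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. FOCS 2016.
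4. S. Chatterjee, R. Fathi, G. Pandurangan, N. D. Pham. Fast and efficient distributed computation of Hamiltonian cycles in random graphs. ICDCS 2018.
5. H. Finner. A generalization of Hölder's inequality and some probability inequalities. Ann. Probab. 20, 1992.
6. D. Gavinsky, S. Lovett, M. Saks, S. Srinivasan. A tail bound for read-$k$ families of functions. Random Struct. Algorithms 47, 2015.
7. M. Ghaffari, J. Li. New distributed algorithms in almost mixing time via transformations from parallel algorithms. DISC 2018.
8. J.-M. Hélary, M. Raynal. Depth-first traversal and virtual ring construction in distributed systems. INRIA research report, 1987.
9. S. Janson, T. Łuczak, A. Ruciński. *Random Graphs*. Wiley, 2000.
10. B. Bollobás. *Random Graphs*, 2nd ed. Cambridge University Press, 2001.
11. A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. Ann. Inst. Fourier 20, 1970.
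12. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
13. F. Kuhn, T. Moscibroda, R. Wattenhofer. Local computation: lower and upper bounds. J. ACM 63, 2016.
14. E. Levy, G. Louchard, J. Petit. A distributed algorithm to find Hamiltonian cycles in $G(n,p)$ random graphs. LNCS 3405, 2005.
15. N. Linial. Locality in distributed graph algorithms. SIAM J. Comput. 21, 1992.
16. P. Peng, Y. Wang. Local computation algorithms for (minimum) spanning trees on expander graphs. arXiv:2602.07394.
17. J. Rybicki, O. Verbitsky, M. Zhukovskii. What can be computed in average anonymous networks? arXiv:2604.02192.
18. S. Schmid, J. Suomela. Exploiting locality in distributed SDN control. HotSDN 2013.
19. R. Tarjan, U. Vishkin. An efficient parallel biconnectivity algorithm. SIAM J. Comput. 14, 1985.
20. V. Turau. A distributed algorithm for finding Hamiltonian cycles in random graphs in $O(\log n)$ time. arXiv:1805.06728.
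21. N. Vishnoi. A permanent approach to the traveling salesman problem. FOCS 2012.

## A Technical Lemmas

The first lemma holds for every graph $H$.

**Lemma 7.** *Every pattern $F$ that is not plain is contained in a connected graph $J\subseteq H$ with $e(J)\le6\tau e(F)$ such that either*

* *$c(J)=1$ and $e(J)\le2\tau$, or*
* *$c(J)\ge2$ and $e(J)\le(c(J)+3/2)\tau$.*

*Proof.* Let $s$ be a leaf of $F$, or any node of $F$ if there is no leaf. Let $s'$ be a node of $F$ farthest from $s$, at distance $m\le\rho$. Define
$$\alpha(u)=m+\tfrac12-\operatorname{dist}(s,u),\qquad\alpha'(u)=\rho+\tfrac12-\operatorname{dist}(s',u).$$
By the triangle inequality, $\alpha+\alpha'\le\tau$, with equality at $s$.

In a BFS tree of $H$ rooted at $s$, let $T$ be the union of the paths from $s$ to the nodes of $F$. Define $T'$ in the same way for $s'$. Then $\alpha\ge1/2$ on $T$ and $\alpha'\ge1/2$ on $T'$. Put $J=F\cup T\cup T'$. Every leaf of $J$ is a leaf of $F$. We first prove
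$$e(J)\le(c(J)+3/2)\tau. \tag{7}$$

Let $I=(F\cup T)\cap(F\cup T')$. Obtain $K$ from the component of $I$ containing $F$ by repeatedly deleting leaves that are not nodes of $F$. Every leaf of $K$ is a leaf of $F$. The other components of $I$ are subtrees of $T$, so $\operatorname{ex}(I)\le\operatorname{ex}(K)$. Also $K\cup T=F\cup T$ and $V(K)\subseteq V(T)$, and likewise for $T'$.

Let $A$ be the set of nodes of $K$, other than $s$, whose parent edge in $T$ is not in $K$. Let $t$ be the number of edges of $T$ outside $K$. These are the parent edges of the nodes in $A$ and of the nodes in $V(T)\setminus V(K)$. Each of them lies on the tree path from $s$ to a node of $A$, as one sees by descending to the first node of $K$. Hence
$$\operatorname{ex}(F\cup T)=\operatorname{ex}(K)+|A|,\qquad t\le\sum_{u\in A}\big(\alpha(s)-\alpha(u)\big). \tag{8}$$
Define $A'$ and $t'$ in the same way for $T'$. Inclusion–exclusion gives
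$$\operatorname{ex}(J)=\operatorname{ex}(F\cup T)+\operatorname{ex}(F\cup T')-\operatorname{ex}(I)\ge\operatorname{ex}(K)+|A|+|A'|. \tag{9}$$

Every edge $uv$ of $K$ satisfies $\alpha(u)+\alpha(v)\ge1$. If it is the parent edge of $u$, then $\alpha(u)+\alpha(v)=1+2\alpha(u)$. Summing over the edges of $K$,
$$\sum_{u\in V(K)}\alpha(u)\deg_K(u)\ge e(K)+2\sum_{u\in V(K)\setminus(A\cup\{s\})}\alpha(u).$$
Together with (8) and $\alpha(s)\le\tau$, this gives
$$e(K)+2t\le\sum_{u\in V(K)}\alpha(u)(\deg_K(u)-2)+2\tau(|A|+1). \tag{10}$$
The same inequality holds for $\alpha',t',A'$.

We have $(\alpha+\alpha')(u)(\deg_K(u)-2)\le\tau(\deg_K(u)-2)$ unless $u$ is a leaf other than $s$. There is at most one such leaf, and there the left side exceeds the right by at most $\tau$. Since $\sum_u(\deg_K(u)-2)=2\operatorname{ex}(K)$, averaging the two versions of (10) yields
$$e(J)\le e(K)+t+t'\le\tau\big(\operatorname{ex}(K)+|A|+|A'|+\tfrac52\big).$$
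Now (9) implies (7).

As long as $c(J)\le1$ and two nodes of $F$ have distance greater than $\rho$ in $J$, we enlarge $J$. A shortest path in $H$ between these nodes has a subpath whose ends are in $J$, but whose edges and inner nodes are not. Adding it raises $c(J)$ by one and $e(J)$ by at most $\rho$. This preserves (7), creates no leaf, and happens at most twice. At the end,
$$e(J)\le e(F)+2\rho|V(F)|+2\rho\le6\tau e(F).$$

If $c(J)\ge2$, we are done. Otherwise any two nodes of $F$ have distance at most $\rho$ in $J$. If $J$ were a tree, $F$ would be plain. So $J$ has exactly one cycle $Z$, say of length $z$.

Either $Z\subseteq F$, or $F$ is a path with more than $\rho$ edges. In the second case $F$ is not a shortest path of $J$. It then contains the longer arc of $Z$ between the two nodes of $Z$ nearest to its ends.

In both cases $\lfloor z/2\rfloor\le\rho$. Moreover, for each leaf $u$ of $F$, some node of $F$ has distance $\operatorname{dist}_J(u,Z)+\lfloor z/2\rfloor$ from $u$ in $J$. Since $J$ consists of $Z$ and the paths from at most two leaves to $Z$,
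$$e(J)\le z+2(\rho-\lfloor z/2\rfloor)\le2\tau.\qquad∎$$

**Lemma 8.** *With probability $1-o(1/n)$, every node of $G$ lies on at least $(1-\gamma)\mu$ cycles of length $\ell$, and $G$ has at most $(1+\gamma)n\mu/\ell$ such cycles.*

*Proof.* We have $\mu=(1-o(1))d^\ell/(2n)\ge n^\gamma/3$. Fix a node $v$. Let $\Delta=\sum p^{e(C\cup C')}$, where the sum is over ordered pairs of $\ell$-cycles of $K_n$ through $v$ that share an edge. The pairs with $C=C'$ contribute $\mu\le\mu^2/d$.

Fix $C$. For $C'\ne C$, the intersection consists of $j\ge1$ disjoint paths with $k_1,\dots,k_j\ge0$ edges, the first of which contains $v$. Here $k=\sum_i k_i\ge1$. The first path can be placed on $C$ and $C'$ in at most $2(k_1+1)$ ways, and each other path in at most $2\ell^2$ ways. There are at most $n^{\ell-k-j}$ choices for the remaining nodes of $C'$. Thus
$$\sum_{C'\neq C}p^{\ell-k}\le\frac{2d^\ell}n\sum_{j\ge1}\ \sum_{k_1+\dots+k_j\ge1}(k_1+1)\Big(\frac{2\ell^2}n\Big)^{j-1}d^{-k}=O(\mu/d).$$
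So $\Delta=O(\mu^2/d)$. By Lemma 12, the first claim fails at $v$ with probability $e^{-\Omega(d)}$, and a union bound applies.

The total number of $\ell$-cycles has mean $n\mu/\ell$ and variance at most $n\Delta$. By Chebyshev's inequality, the second claim fails with probability $O(\ell^2/(nd))=o(1/n)$. ∎

## B Well Known Results

**Lemma 9.** *Assume (1). With probability $1-o(1/n)$ the following holds in both $G$ and $G'$. All degrees lie in $[d/2,2d]$. For every node set $X$ and integer $a\ge0$, at least $\min((d/10)^a|X|,n/10)$ nodes are within distance $a$ of $X$. The graph is Hamiltonian and has diameter $(1+o(1))D$.*

*Proof.* The degree bounds follow from the Chernoff bound. A set of $k\le n/d$ nodes has at least $0.4dk$ outside neighbors in expectation, and fewer than $dk/5$ with probability at most $e^{-dk/20}$. Take a union bound, and pass to subsets for larger sets. This shows that at least $\min(d|X|,n)/10$ nodes are within distance one of any $X$. Iteration gives the expansion claim.

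Any two disjoint sets of at least $n/10$ nodes are joined by an edge, except with probability $4^ne^{-dn/100}$. With the expansion and degree bounds, this gives the diameter.

Finally, the graph contains the union of $\lfloor\log n\rfloor$ independent random graphs with edge probability $\log^2n/n$. Each of them is Hamiltonian with probability $1-o(1)$ [10, Ch. 8]. ∎

**Lemma 10 (Hypercontractivity [11], [12, Ch. 9]).** *For independent uniform signs and $q\ge2$,*
$$\Big\|\sum_Fa_F\chi_F\Big\|_q^2\le\sum_F(q-1)^{|F|}a_F^2.$$

**Lemma 11 (Finner [5], see also [6]).** *Let $Y_1,\dots,Y_m\ge0$ be functions of independent random variables, each of which affects at most $k$ of the $Y_i$. Then*
$$\mathbb E\prod_iY_i\le\prod_i(\mathbb EY_i^k)^{1/k}.$$
*Applied to the functions $e^{tY_i}$, this gives a Chernoff bound: if $Y_i\le M$, $\sum_i\mathbb EY_i\le u$ and $0<\delta\le1$, then*
$$\Pr\Big[\sum_iY_i\ge(1+\delta)u\Big]\le e^{-\delta^2u/(3kM)}.$$

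**Lemma 12 (Janson [9, Thm. 2.14]).** *Let $X$ count the members of a family of edge sets that are present in $G(n,p)$. Let $\Delta=\sum p^{|C\cup C'|}$, summed over ordered pairs of intersecting members, including equal ones. For $0\le\delta\le1$,*
$$\Pr[X\le(1-\delta)\mathbb EX]\le e^{-\delta^2(\mathbb EX)^2/(2\Delta)}.$$
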